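\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\B{\mathbb{B}}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\nn{\mathbf{n}}
\def\uu{\mathsf{u}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\st}{st}

\title{\LARGE\bf Hypergraph Curvature of Manifold Samples\\ via the Isodiametric Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
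We find the continuum limit of the hypergraph curvature of Asoodeh, Gao and Evans [arXiv:1803.08584] on the $\eps$-neighborhood hypergraph of a uniform sample from a Riemannian manifold, when that curvature is computed with the random walk of the hypergraph itself. Away from the critical points of the scalar curvature $S$, the walk performs gradient descent on $S$ at unit speed. The first geometric term in the curvature of a hyperedge filling a ball has order $\eps$, and it is proportional to the \emph{mean curvature of the level sets of $S$}. On spaces of constant curvature the walk remains random in the limit. The main step is an asymptotic solution of the Riemannian isodiametric problem for small sets containing a prescribed point.
\end{abstract}

\section{Introduction}

A point cloud is often turned into a combinatorial object by joining nearby points, and one then asks how much of the underlying geometry survives. For graphs and Ollivier's coarse Ricci curvature \cite{Oll} there are now precise answers. After suitable scaling, the curvature of a random geometric graph converges to the Ricci curvature of the manifold \cite{HLTK,GTW,ALP}, and a weighted sum of edge curvatures converges to the scalar curvature $S$ \cite{HB}.

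Asoodeh, Gao and Evans \cite{AGE} extended Ollivier's definition to hypergraphs. Their random walk chooses a uniform hyperedge through the current vertex, and then a uniform other vertex of that hyperedge. It is the ``equal-edges'' walk in the later framework of \cite{CDR}. The curvature of a hyperedge is read off from a multi-marginal transport problem between the one-step distributions of its vertices. Their geometric model is the \emph{$\eps$-neighborhood hypergraph}, or Vietoris--Rips complex, in which every set of sample points of diameter less than $2\eps$ is a hyperedge. For large hyperedges they give a lower bound on the curvature by a multiple of $\eps^2S$ \cite[Theorem 3]{AGE}. That theorem, however, replaces the walk of the hypergraph by the uniform measure on a ball centered at the current vertex. What does the hypergraph's own walk do on this model, and what does its curvature measure? To our knowledge this has not been asked.

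This paper answers both questions. A clique of $n$ points carries about $2^n$ hyperedges. Hence almost all hyperedges through $x$ lie in sets of nearly maximal volume among the sets of diameter $2\eps$ that contain $x$. Such sets are nearly balls, and a ball is larger where $S$ is smaller. The optimal ball therefore slides in the direction $-\nn$, where $\nn=\nabla S/|\nabla S|$, until $x$ reaches its boundary. We locate it accurately enough to prove that the hyperedge $E_p$ formed by the sample points within $\eps$ of $p$ has curvature
\[
\kappa(E_p)=a_d+b_d\,\eps\,\dv\Big(\frac{\nabla S}{|\nabla S|}\Big)(p)+o(\eps)
\]
whenever $\nabla S(p)\ne0$. Here $a_d,b_d>0$ are explicit constants depending only on the dimension $d\geq2$, and a sample of size polynomial in $1/\eps$ suffices. The formula involves $S$ only through its oriented level sets. In particular, the lower bound of \cite{AGE} does not carry over to the walk of the hypergraph (Example~\ref{ex}).

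The link between large cliques and the isodiametric inequality is standard for random geometric graphs \cite{Pen}, and it underlies the localization theorem of Chatterjee and Harel \cite{CH}. The isodiametric problem is solved in constant curvature (see \cite{BS}). Its Euclidean stability was determined by Maggi, Ponsiglione and Pratelli \cite{MPP}, whose axially symmetric examples already show that a protruding point costs very little volume in high dimension. We need the optimal trade-off for such a point, with its sharp constant, in order to compare the problems at two nearby vertices. For the isoperimetric problem, the role of scalar curvature at small scales is known from work of Druet \cite{Dru} and Nardulli \cite{Nar}. We also borrow Fuglede's use of spherical harmonics for nearly spherical sets \cite{Fug}.

Section~\ref{sec:def} contains the definitions and a counting lemma. We treat spaces of constant curvature in Section~\ref{sec:const} and prove two Euclidean inequalities in Section~\ref{sec:euc}. Section~\ref{sec:man} contains the main results, Theorems~\ref{thm:iso}--\ref{thm:curv}, and Section~\ref{sec:end} lists what remains open.

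\section{Curvature of Neighborhood Hypergraphs}\label{sec:def}

\subsection{Notations}

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$, with distance $d_M$ and open balls $B(z,r)$. Its scalar curvature $S$ is the trace of the Ricci tensor. Where $\nabla S\neq0$ we put $\nn=\nabla S/|\nabla S|$, so that $\dv\nn$ is the sum of the principal curvatures of the level set of $S$. We write $\B$ and $\Sp$ for the unit ball and sphere of $\R^d$, $|\cdot|$ for Lebesgue measure or cardinality, and $\omega_d=|\B|$. The total variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Positive constants $c,C$ may change from line to line. We fix the exponent
\[
\alpha=\min\Big\{\frac12,\frac3{d-1}\Big\}.
\]

Let $V_N$ consist of the first $N$ terms of an i.i.d.\ uniform sequence in $M$. For $A\subset M$ we put $\#A=|V_N\cap A|$ and let $\uu_A$ be the uniform probability measure on $V_N\cap A$.

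\subsection{The Hypergraph Walk and Its Curvature}

\begin{definition}[\cite{AGE}]
The \emph{$\eps$-neighborhood hypergraph} on $V_N$ has as hyperedges all $E\subset V_N$ with $|E|\ge2$ and $\diam E<2\eps$. If $\deg x$ is the number of hyperedges through $x$, its \emph{random walk} is
\[
m_x(y)=\frac1{\deg x}\sum_{E\ni x,y}\frac1{|E|-1},\qquad y\ne x .
\]
\end{definition}

Let $d_H(x,y)$ be the least number of hyperedges in a chain from $x$ to $y$. Let $W_1^H$ and $W_1^M$ be the $L^1$-Wasserstein distances for $d_H$ and $d_M$. We use the barycentric form of the multi-marginal problem \cite[Proposition 1]{AGE}.

\begin{definition}[{\cite[Definitions 2 and 3]{AGE}}]
The \emph{hypergraph curvature} and the \emph{coarse scalar curvature} of a hyperedge $E$ are
\[
\kappa(E)=1-\frac{\min_\nu\sum_{x\in E}W_1^H(m_x,\nu)}{|E|-1},\qquad
\kappa^M(E)=1-\frac{\min_\nu\sum_{x\in E}W_1^M(m_x,\nu)}{\min_{z\in M}\sum_{x\in E}d_M(x,z)},
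\]
where $\nu$ ranges over probability measures on $V_N$ and on $M$, respectively.
\end{definition}

For two vertices, $\kappa(\{x,y\})=1-W_1^H(m_x,m_y)$.

\subsection{Sets of Given Diameter}

\begin{proposition}[Isodiametric inequality, see \cite{BS}]\label{prop:iso}
In Euclidean or hyperbolic space, or on the unit sphere with $r<\pi/2$, a compact set of diameter at most $2r$ has at most the volume of a ball of radius $r$. Equality holds only for such balls.
\end{proposition}

\begin{proposition}[Refined Brunn--Minkowski inequality \cite{FMP}]\label{prop:BM}
Let $K,K'\subset\R^d$ be convex bodies with $r^d=|K|/|K'|\in[1/2,2]$. Then, with $c=c(d)$,
\[
|K+K'|^{1/d}\ge\big(|K|^{1/d}+|K'|^{1/d}\big)\Big(1+c\min_{\xi\in\R^d}\frac{|K\triangle(\xi+rK')|^2}{|K|^2}\Big).
\]
\end{proposition}

We write $h_K$ for the support function of $K$ and $\st(K)=\omega_d^{-1}\int_\Sp\theta\,h_K(\theta)\dd\theta$ for its Steiner point. We use two more classical facts \cite{Sch}. Every set of diameter at most $2$ lies in a convex body of constant width $2$. Urysohn's inequality says that the mean of $h_K$ over $\Sp$ is at least $(|K|/\omega_d)^{1/d}$.

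\subsection{Counting Hyperedges}

The next lemma identifies $m_x$ once we know where most hyperedges through $x$ lie.

\begin{lemma}\label{lem:count}
Let $0<\gamma<1/10$, $n\ge\gamma^{-3}$ and $\deg x\ge2^n$. Let $\cU$ be a family of at most $2^{\gamma^2n}$ vertex sets, each of size at most $(1+\gamma^2)n$. Suppose that all but a fraction $\gamma$ of the hyperedges through $x$ lie in a member of $\cU$. Then every nonempty vertex set $D$ satisfies
\[
\|m_x-\uu_D\|\le C(\gamma+\beta),\qquad\text{where }\beta=\max_{U\in\cU}|U\triangle D|/n .
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a member of $\cU$ has at most $2^{(1+\gamma^2)n}e^{-7\gamma^2n}$ subsets of size at most $(\frac12-2\gamma)n$. Altogether these make up a fraction at most $e^{-\gamma^2n}\le\gamma$ of $\deg x$. Call a hyperedge through $x$ \emph{good} if it lies in a member of $\cU$ and is larger than this. Let $m'\le m_x$ be the contribution of the good hyperedges. It has mass at least $1-2\gamma$, and $m'(D^c)\le C\beta$.

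The map $E\mapsto E\setminus\{y\}$ shows that at most $(\deg x+1)/2$ hyperedges contain both $x$ and $y$. Hence $m'(y)\le(1+C\gamma)/n$ for every $y$. Since $|D|\le(1+\gamma+\beta)n$,
\[
1-\|m_x-\uu_D\|\ge\sum_{y\in D}\min\Big\{m'(y),\frac1{|D|}\Big\}\ge\frac{m'(D)}{(1+C\gamma)(1+\gamma+\beta)}\ge1-C(\gamma+\beta).\qedhere
\]
\end{proof}

\section{Spaces of Constant Curvature}\label{sec:const}

When all balls have the same volume, sampling noise decides which of them holds the most points. In this section $M$ has constant sectional curvature, and $\eps$ is fixed with $8\eps$ less than the injectivity radius. Put $P=\vol/\vol M$ and $B_z=B(z,\eps)$. Let $G$ be the centered Gaussian field on $M$ with covariance $P(B_z\cap B_{z'})-P(B_z)P(B_{z'})$.

The increments of $G$ have variance $P(B_z\triangle B_{z'})$, which is $O(d_M(z,z'))$ and is positive for $z\ne z'$. So $G$ has a continuous version, and by \cite[Lemma 2.6]{KP} it has almost surely a unique maximizer $Z_x$ on the closed ball $\overline{B_x}$.

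\begin{theorem}\label{thm:const}
Add to the sample two fixed points $x,y$ with $0<d_M(x,y)<2\eps$. As $N\to\infty$, the pair $(m_x,m_y)$ converges in law, for the weak topology, to the pair of normalized volume measures on $B_{Z_x}$ and $B_{Z_y}$. Moreover, for every $\gamma>0$,
\[
\liminf_{N\to\infty}\Pb\big(\kappa(\{x,y\})>1-\gamma\big)>0,\qquad
\liminf_{N\to\infty}\Pb\big(\kappa(\{x,y\})<\gamma\big)>0 .
\]
\end{theorem}

\begin{proof}
Fix a small $\eta>0$ and an $\eta/2$-net $\cN\subset M$ with $O(\eta^{-d})$ points. Write $B_z^\pm=B(z,\eps\pm\eta)$. We let $N\to\infty$ first and $\eta\to0$ afterwards.

Volume is upper semicontinuous under Hausdorff convergence. By compactness and Proposition~\ref{prop:iso}, there is therefore $\vartheta>0$ such that every set of diameter at most $2\eps+\vartheta$ and $P$-measure at least $P(B_x)-\vartheta$ lies in some $B_z^+$ with $z\in\cN$. Fix a finite partition of $M$ of mesh $\vartheta/2$. If a hyperedge lies in no such $B_z^+$, the cells that it meets have total measure less than $P(B_x)-\vartheta$. There are finitely many unions of cells, and $\deg x\ge2^{\#B_x-2}$. By the law of large numbers, such hyperedges form a vanishing fraction of those through $x$.

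Let $2^{\Sigma(z)}$ be the number of vertex sets in $B_z^+$ of diameter less than $2\eps$, including the empty set and singletons. Adding a vertex raises $\Sigma(z)$ by at most $1$, and by exactly $1$ if the vertex lies in $B_z^-$. Thus $Y(z)=\Sigma(z)-\#B_z$ depends only on the vertices in the shell $B_z^+\setminus B_z^-$, and it changes by at most $1$ when one is added. The Doob martingale of $Y(z)$ has bounded increments with conditional variances $O(\eta)$. Freedman's inequality \cite{Fre} gives, for large $N$,
\[
\Pb\big(|Y(z)-\Ex Y(z)|>\eta^{1/3}\sqrt N\big)\le2\exp(-c\eta^{-1/3}).
\]
The balls $B_z^+$ are isometric, so $\Ex\Sigma(z)$ is independent of $z$ up to the bounded effect of $x$ and $y$. Put $G_N(z)=(\#B_z-NP(B_z))/\sqrt N$. With probability tending to one, we obtain
\[
\Sigma(z)=\mathrm{const}+\sqrt N\big(G_N(z)+O(\eta^{1/3})\big)\qquad\text{for all }z\in\cN .
\]

The number of hyperedges through $x$ inside $B_z^+$ is at most $2^{\Sigma(z)}$. It is zero unless $z\in B_x^+$, and it equals $2^{\Sigma(z)-1}-1$ if $z\in B_x^-$. So all but a vanishing fraction of the hyperedges through $x$ lie in balls $B_z^+$ with
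\[
z\in\cN\cap B_x^+,\qquad G_N(z)\ge\max_{\cN\cap B_x^-}G_N-C\eta^{1/3}.
\]
By the central limit theorem we can couple the sample with $G$ so that $\max_\cN|G_N-G|\to0$ in probability. Since $G$ is continuous and $Z_x$ is unique, all these $z$ approach $Z_x$ in probability. Apply Lemma~\ref{lem:count} to their balls, with $n=\#B_x-2$ and with $\eta^{1/3}$ in the role of $\gamma$. It gives $\|m_x-\uu_{B_{Z_x}}\|\to0$ in probability. The same holds for $y$ in the same coupling, which proves the first assertion.

For a Borel set $A$ and $t>0$, the Cameron--Martin theorem shows that adding $t[P(B_z\cap A)-P(B_z)P(A)]$ to $G(z)$ gives an equivalent law. Take $t$ large and $A=B_{z_0}$, where $z_0$ is the midpoint of $x$ and $y$. Then $Z_x$ and $Z_y$ are both arbitrarily close to $z_0$ with positive probability. Next take $A=B_{z_1}\cup B_{z_2}$, where $z_1,x,y,z_2$ lie in this order on a geodesic and $d_M(z_1,x)=d_M(y,z_2)=\eps$. Then $(Z_x,Z_y)$ is arbitrarily close to $(z_1,z_2)$ with positive probability. In the first case $\|m_x-m_y\|$ is close to $0$, and in the second it is close to $1$. Finally, $\|m_x-m_y\|\le W_1^H(m_x,m_y)\le3\|m_x-m_y\|$.
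\end{proof}

Thus even on a flat torus the curvature of an edge has no deterministic limit.

\section{Euclidean Sets of Diameter Two}\label{sec:euc}

For $K\subset\R^d$ and $e\in\Sp$, define the deficit, the asymmetry and, for convex $K$, the protrusion in direction $e$ by
\[
\delta(K)=\omega_d-|K|,\qquad \cA(K)=\min_\xi|K\triangle(\xi+\B)|,\qquad t_e(K)=h_K(e)-\langle\st(K),e\rangle-1 .
\]
We want to maximize $\lambda t_e(K)-\delta(K)$ over bodies of diameter at most $2$, for small $\lambda\ge0$. For $|q|\le s\le1$ put
\[
\Phi(s,q)=\frac{\omega_{d-1}}d\big[(s+q)^d+(s-q)^d-2s^d\big]\asymp s^{d-2}q^2,\qquad \mathrm{d}\mu=(1-s^2)^{-3/2}\dd s .
\]
Let $q_\lambda(s)$ maximize $\lambda q-\Phi(s,q)$ over $|q|\le s$. That is,
\begin{equation}\label{eq:q}
(s+q_\lambda)^{d-1}-(s-q_\lambda)^{d-1}=\min\{\lambda/\omega_{d-1},(2s)^{d-1}\}.
\end{equation}
Define
\begin{equation}\label{eq:tau}
\tau(\lambda)=\int_0^{1/2}q_\lambda\dd\mu,\qquad
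\Xi(\lambda)=\int_0^{1/2}\big(\lambda q_\lambda-\Phi(s,q_\lambda)\big)\dd\mu=\int_0^\lambda\tau .
\end{equation}
The left side of \eqref{eq:q} is a convex increasing function of $q_\lambda\in[0,s]$. Hence $q_\lambda$ and $\tau$ are concave and increasing in $\lambda$, they vanish at $\lambda=0$, and $q_\lambda\le\min\{s,C\lambda s^{2-d}\}$. It follows that, for small $\lambda$ and $|\vartheta|\le1$,
\begin{equation}\label{eq:taub}
\tau(\lambda)\le C\lambda^{2\alpha/3},\qquad|\tau((1+\vartheta)\lambda)-\tau(\lambda)|\le|\vartheta|\,\tau(\lambda),
\end{equation}
and, by integration,
\begin{equation}\label{eq:Xi}
\Xi((1+\vartheta)\lambda)\le\Xi(\lambda)+\lambda\tau(\lambda)\big(\vartheta+\vartheta^2/2\big).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $e\in\Sp$ and $0\le\lambda\le\ell$, with $\ell$ small.
\begin{enumerate}
\item[(a)] There is a body $K_\lambda$ of constant width $2$, rotationally symmetric about $\R e$, with $\st(K_\lambda)=0$ and
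\[
t_e(K_\lambda)=\tau(\lambda)+O(\lambda),\quad\delta(K_\lambda)=\lambda\tau(\lambda)-\Xi(\lambda)+O(\lambda^2),\quad|K_\lambda\triangle\B|=O(\lambda).
\]
It tends to $\B$ in the Hausdorff metric as $\lambda\to0$.
\item[(b)] Every convex body $K$ with $\diam K\le2$ and $\delta(K)\le\ell$ satisfies
\[
\delta(K)\ge\lambda t_e(K)-\Xi(\lambda)+c\,\cA(K)^2-C\ell^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First consider a body $K$ of constant width $2$ that is invariant under the orthogonal maps fixing $e$. As a function of the angle $\varphi$ from $e$, its support function satisfies $h(\varphi)+h(\pi-\varphi)=2$ and $0\le h+h''\le2$. The boundary point with normal angle $\varphi$ lies at distance $R=h\sin\varphi+h'\cos\varphi$ from the axis, and $R'=(h+h'')\cos\varphi$. For $\varphi\le\pi/2$ and $s=\sin\varphi$ we can thus write
\[
R(\varphi)=s-q(s),\qquad R(\pi-\varphi)=s+q(s),
\]
where $q$ is $1$-Lipschitz and $q(0)=q(1)=0$. Conversely, every such $q$ arises from a body of this kind, unique up to translation along $e$. Its support function is
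\begin{equation}\label{eq:F}
h=1+F\cos\varphi,\qquad F(\varphi)=F(0)-\int_0^{\sin\varphi}q\dd\mu .
\end{equation}
The volume is $\omega_{d-1}\int_0^\pi R^{d-1}(h+h'')\sin\varphi\dd\varphi=\omega_d+\int_0^{\pi/2}\tan\varphi\dd[\Phi(s,q)]$. We integrate by parts; the boundary term vanishes because $|q|\le1-s$. We also insert \eqref{eq:F} into the definition of $t_e$. The results are
\begin{equation}\label{eq:rev}
\delta(K)=\int_0^1\Phi(s,q)\dd\mu,\qquad t_e(K)=\int_0^1k\,q\dd\mu,\qquad k(s)=\frac1{\omega_d}\int_{\Sp\cap\{\sin\varphi>s\}}\cos^2\varphi .
\end{equation}
Here $0\le k\le1$, $1-k=O(s^{d-1})$ and $k=O((1-s^2)^{3/2})$.

(a) Take $q=q_\lambda$ on $[0,\frac12]$ and extend it affinely to $q(1)=0$. Differentiating \eqref{eq:q} shows that $q_\lambda'\in[-1,0]$ wherever $q_\lambda<s$, so $q$ is $1$-Lipschitz. We have $q\le C\lambda s^{2-d}(1-s)$, and \eqref{eq:rev} gives the first two estimates. By \eqref{eq:F}, the function $F-F(\pi/2)$ is $O(\lambda)$ in $L^1(\Sp)$ and $O(\tau(\lambda)+\lambda)$ uniformly. After the Steiner point is moved to $0$, the same bounds hold for $h-1$. Urysohn's inequality for the convex hull of $K_\lambda\cup\B$ gives $|K_\lambda\setminus\B|=O(\lambda)$. Finally, $|K_\lambda\triangle\B|=2|K_\lambda\setminus\B|+\delta(K_\lambda)$.

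(b) Enlarge $K$ to a body $K'$ of constant width $2$. By Urysohn's inequality $\int_\Sp(h_{K'}-h_K)\le C\ell$, so $t_e(K)\le t_e(K')+C\ell$. Now average $h_{K'}$ over the orthogonal maps fixing $e$. This preserves the width and $t_e$, and by the Brunn--Minkowski inequality it does not decrease the volume. Hence, for some $q$ as above,
\begin{equation}\label{eq:weak}
\lambda t_e(K)-\delta(K)\le\int_0^1\big(\lambda kq-\Phi(s,q)\big)\dd\mu+C\ell^2\le\Xi(\lambda)+C\ell^2 .
\end{equation}
In the last step we bounded the integrand by $\lambda|q|-\Phi(s,|q|)$ on $[0,\frac12]$ and by $C\lambda^2k^2$ on $[\frac12,1]$.

Apply \eqref{eq:weak} to $K''=(K+K_\lambda)/2$, which has diameter at most $2$ and deficit at most $\ell$. Its protrusion is the mean of those of $K$ and $K_\lambda$. Proposition~\ref{prop:BM} and $|K_\lambda\triangle\B|=O(\ell)$ give
\[
\delta(K'')\le\tfrac12\big(\delta(K)+\delta(K_\lambda)\big)-c\,\cA(K)^2+C\ell^2 .
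\]
Since $\lambda t_e(K_\lambda)-\delta(K_\lambda)=\Xi(\lambda)+O(\ell^2)$ by (a), the claim follows.
\end{proof}

The second inequality will absorb the errors caused by curvature. For a continuous $f:\Sp\to(-1,1)$ put
\[
A_f=\{r\theta:\theta\in\Sp,\ 0\le r\le1+f(\theta)\},\qquad\cD(f)=-2\int_\Sp f+\int_\Sp f^2 .
\]

\begin{lemma}\label{lem:coer}
Suppose that $\|f\|_\infty$ is small and that
\begin{equation}\label{eq:third}
f(\theta)+f(-\theta')\le\tfrac13|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Sp .
\end{equation}
Then $\int f\le0$ and $c\,\cD(f)\le\delta(A_f)+C\big|\int\theta f\big|^2$.
\end{lemma}

\begin{proof}
Put $\eta=\|f\|_\infty$ and $g(\theta)=-f(-\theta)$. Then $g\ge f$, so $D:=-2\int f=\int(g-f)\ge0$. The Hopf--Lax evolution $Q_s(\theta)=\min_{\theta'}[g(\theta')+\mathrm{dist}_\Sp(\theta,\theta')^2/(2s)]$ is locally Lipschitz for $s>0$ and satisfies $\partial_sQ_s=-\frac12|\nabla Q_s|^2$ almost everywhere \cite{LV}. By \eqref{eq:third}, $f\le Q_s\le g$ for $0<s\le\frac32$. Integrating the equation over this range, we find an $s$ with $\int|\nabla Q_s|^2\le\frac43D$.

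The odd part $w$ of this $Q_s$ obeys the same gradient bound and still lies between $f$ and $g$. So $\int|w-f|\le D\le C\eta$. Odd spherical harmonics of degree greater than one have eigenvalue at least $3(d+1)$. Therefore
\[
\int f^2\le\int w^2+2\eta D\le\Big(\frac4{9(d+1)}+C\eta\Big)D+C\Big|\int\theta f\Big|^2 .
\]
It follows that $\delta(A_f)=\frac D2-\frac{d-1}2(1+O(\eta))\int f^2\ge\frac D4-C|\int\theta f|^2$. These two bounds give the lemma.
\end{proof}

\section{Hypergraph Curvature on a Riemannian Manifold}\label{sec:man}

Fix a compact set $\Omega\subset\{\nabla S\ne0\}$. Constants may now depend on $M$ and $\Omega$, and $\eps$ is small. With $\tau$ as in \eqref{eq:tau}, define
\begin{equation}\label{eq:T}
\lambda_\eps(x)=\frac{\omega_d\,\eps^3|\nabla S(x)|}{6(d+2)},\qquad
T_\eps(x)=\exp_x\Big(-\eps\big[1+\tau(\lambda_\eps(x))\big]\nn+\eps^2\nabla_\nn\nn\Big).
\end{equation}
We will show that $T_\eps(x)$ is the center of the optimal ball for $x$. By \eqref{eq:taub}, $\tau(\lambda_\eps)=O(\eps^{2\alpha})$, so to first order $T_\eps$ is a step of length $\eps$ down the gradient. The term $\tau$ cannot be dropped: for $d\ge4$ it has order $\eps^{6/(d-1)}$, which for $d\geq 8$ exceeds the effect of order $\eps$ that we want to measure.

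\subsection{The Isodiametric Problem with a Prescribed Point}

In the proofs of this subsection, and in the statement of the next lemma, lengths are measured in units of $\eps$. The volume of the unit ball about $z$ is then \cite{Gray}
\begin{equation}\label{eq:V}
\cV(z)=\omega_d\Big(1-\frac{\eps^2S(z)}{6(d+2)}\Big)+\eps^4\mathcal R(z,\eps),
\end{equation}
where $S$ refers to the original metric and $\mathcal R$ is smooth up to $\eps=0$. In particular, $\cV$ is $O(\eps^3)$-Lipschitz in the new units. We identify $T_zM$ with $\R^d$ and write $A_{z,f}=\exp_zA_f$.

\begin{lemma}\label{lem:transfer}
There is a constant $C_0$ such that, with $\sigma=1-C_0\eps^2$, the following holds when $\|f\|_\infty$ is small. If $\diam A_{z,f}\le2$, then $\diam A_{\sigma f}\le2$. If $\diam A_f\le2$, then $\diam A_{z,\sigma f}\le2$. In either case $f$ satisfies \eqref{eq:third}, we have $\delta(A_{\sigma f})=\delta(A_f)+O(\eps^2\cD(f))$, and both $\vol A_{z,f}$ and $\vol A_{z,\sigma f}$ equal
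\begin{equation}\label{eq:vol}
\cV(z)-\delta(A_f)+O\big(\eps^2\cD(f)+\eps^3\|f\|_1\big).
\end{equation}
\end{lemma}

\begin{proof}
For $r,r'\in[\frac12,\frac32]$, the squared distance between $\exp_z(r\theta)$ and $\exp_z(-r'\theta')$ is
\[
(r+r')^2-(1+O(\eps^2))\,rr'|\theta-\theta'|^2 .
\]
Indeed, its difference from the Euclidean value is $O(\eps^2)$ in $C^2$. This difference vanishes together with its $\theta'$-derivative at $\theta'=\theta$, where both distances attain their maximum $r+r'$.

Balls of radius $2$ are convex, so it suffices to test the diameter on boundary points. With $a=f(\theta)$ and $b=f(-\theta')$, the test is
\[
a+b\le(1+O(\eps^2))\frac{(1+a)(1+b)}{4+a+b}\,|\theta-\theta'|^2 ,
\]
with no error term in the Euclidean case. This implies \eqref{eq:third}. Replacing $f$ by $\sigma f$ multiplies the left side by $1-C_0\eps^2$ and the fraction by $1+O(C_0\eps^2\|f\|_\infty)$. For large $C_0$ this proves both implications.

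The volume density $J$ in normal coordinates satisfies $J-1=O(\eps^2)$ in $C^1$, and its odd part is $O(\eps^3)$. We have
\[
\vol A_{z,f}-\cV(z)+\delta(A_f)=\int_\Sp(J-1)f+O\Big(\eps^2\int_\Sp f^2\Big).
\]
By \eqref{eq:third} the even part of $f$ is nonpositive, so its $L^1$ norm is at most $\cD(f)$. This gives \eqref{eq:vol} for $A_{z,f}$. The remaining assertions follow from $\frac{\mathrm d}{\mathrm ds}|A_{sf}|=\int f(1+sf)^{d-1}=O(\cD(f))$ for $0\le s\le1$.
\end{proof}

\begin{theorem}\label{thm:iso}
For $x\in\Omega$, let $I_\eps(x)$ be the supremum of the volumes of Borel sets of diameter at most $2\eps$ that contain $x$. If such a set $A$ has $\vol A\ge I_\eps(x)-\eps^{d+6}$, then
\[
\vol\big(A\triangle B(T_\eps(x),\eps)\big)\le C\eps^{d+1+\alpha}.
\]
\end{theorem}

\begin{proof}
Pass to units of $\eps$, and let $I$ be the rescaled supremum. Put $\lambda_0=\lambda_\eps(x)\asymp\eps^3$ and $\tau_0=\tau(\lambda_0)=O(\eps^{2\alpha})$. Recall that $2\alpha\le1$.

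\emph{Step 1: $A$ is nearly a ball.} Enlarge $A$ to a set of diameter at most $2$ that is maximal under inclusion. This adds volume at most $\eps^6$, and now $A=\bigcap_{y\in A}\overline{B(y,2)}$. Since $\vol A\ge\cV(x)-\eps^6$, Proposition~\ref{prop:iso} shows that every Hausdorff limit of such sets as $\eps\to0$, in normal coordinates at $x$, is a unit ball. Thus $A$ lies in a ball of radius $1+o(1)$. By maximality it contains the concentric ball of radius $1-o(1)$.

Let $z$ minimize $\int_Ad_M(z,\cdot)^2$. It lies within $o(1)$ of the center of these balls. So $A=A_{z,f}$ with $\|f\|_\infty=o(1)$. Here $f$ is continuous, because $1+f$ is an infimum of uniformly Lipschitz radial functions of balls.

Write $\cD=\cD(f)=o(1)$, and note that $\|f\|_1\le C\sqrt\cD$. The identity $\int_A\exp_z^{-1}=0$, written in polar coordinates, gives
\[
\Big|\int\theta f\Big|\le C\Big(\eps^3+\eps^2\|f\|_1+\int f^2\Big)\le C(\eps^3+\cD).
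\]
Lemmas~\ref{lem:coer} and~\ref{lem:transfer} now yield
\begin{equation}\label{eq:D}
c\,\cD\le\delta(A_{\sigma f})+C\eps^6 .
\end{equation}
Since $\vol A\ge\cV(z)-C\eps^3$, formula \eqref{eq:vol} then shows that
\begin{equation}\label{eq:apriori}
\cD=O(\eps^3),\qquad\int\theta f=O(\eps^3),\qquad\vol(A\triangle B(z,1))=O(\eps^{3/2}).
\end{equation}
It remains to locate $z$ to within $O(\eps^{1+\alpha})$.

\emph{Step 2: an upper bound for $\vol A$.} Let $K$ be the convex hull of $A_{\sigma f}$. Then $\diam K\le2$ and $0\le\delta(K)\le\delta(A_{\sigma f})=O(\eps^3)$, so $|K\setminus A_{\sigma f}|=O(\eps^3)$. We have $h_K\ge1+\sigma f$ and $\int(h_K-1)\le0$, whence $\|h_K-1-\sigma f\|_1\le\cD$. By \eqref{eq:apriori}, both the Steiner point and the centroid of $K$ are $O(\eps^3)$. The center of the ball that realizes $\cA(K)$ is thus $O(\cA(K)+\eps^3)$, and so
\[
\|f\|_1\le C(\cA(K)+\eps^3).
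\]
Together with \eqref{eq:vol} and \eqref{eq:D}, this gives
\[
\vol A\le\cV(z)-(1-C\eps^2)\,\delta(K)+C\eps^3\cA(K)+C\eps^6 .
\]
Write $x=\exp_z((1+t)e)$ with $e\in\Sp$ and $-1\le t\le f(e)$. Then $t_e(K)\ge\sigma t-C\eps^3$. Apply Lemma~\ref{lem:flat}(b) with $\ell=C\eps^3$. Its term $c\,\cA(K)^2$ absorbs $C\eps^3\cA(K)$ at the cost of $O(\eps^6)$. For all $0\le\lambda\le2\lambda_0$ we obtain
\begin{equation}\label{eq:upper}
\vol A\le\cV(z)-\lambda t+\Xi(\lambda)+C\eps^5|t|+C\eps^{5+2\alpha}.
\end{equation}

\emph{Step 3: a competitor.} For $|\xi|\le3$ put $\Psi(\xi)=(\cV(\exp_x\xi)-\cV(x))/\lambda_0$. By \eqref{eq:V},
\[
\Psi(\xi)=-\langle\nn,\xi\rangle-\frac{\eps\,\nabla^2S(\xi,\xi)}{2|\nabla S|}+O(\eps^2)\qquad\text{in }C^2,
\]
where the derivatives of $S$ are taken at $x$ in the original metric. Let $\xi_*$ maximize $\Psi$ on $\{|\xi|\le1+\tau_0\}$. Then $|\xi_*|=1+\tau_0$, and $\nabla\Psi(\xi_*)=\beta\xi_*/|\xi_*|$ with $\beta=1+O(\eps)$. The component of $\nabla_\nn\nabla S/|\nabla S|$ orthogonal to $\nn$ is $\nabla_\nn\nn$, so
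\begin{equation}\label{eq:star}
\xi_*=-(1+\tau_0)\nn+\eps\nabla_\nn\nn+O(\eps^{1+2\alpha}).
\end{equation}

Write the body $K_{\lambda_0}$ of Lemma~\ref{lem:flat}(a), with axis $e_0$, as $A_{f_0}$. Then $f_0(e_0)=\tau_0+O(\eps^3)$ and $\|f_0\|_1=O(\eps^3)$. Lemma~\ref{lem:coer} gives $\cD(f_0)=O(\eps^{3+2\alpha})$. Let $z'$ be the point at distance $1+\sigma f_0(e_0)$ from $x$ in the direction of $\xi_*$. It lies within $O(\eps^{2+2\alpha})$ of $\exp_x\xi_*$. Choose the frame at $z'$ so that $e_0$ points to $x$. Then $A_{z',\sigma f_0}$ contains $x$, and Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:lower}
I\ge\cV(\exp_x\xi_*)-\lambda_0\tau_0+\Xi(\lambda_0)-C\eps^{5+2\alpha}.
\end{equation}

\emph{Step 4: comparison.} Write $z=\exp_x\xi$ and $\Delta=|\xi|-|\xi_*|=t-\tau_0$. Take $\lambda=(1+\vartheta)\lambda_0$ in \eqref{eq:upper}, and combine it with \eqref{eq:lower}, \eqref{eq:Xi} and $\vol A\ge I-\eps^6$. After dividing by $\lambda_0$ we get, for every $|\vartheta|\le1$,
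\[
(1+\vartheta)\Delta\le\Psi(\xi)-\Psi(\xi_*)+\tfrac12\tau_0\vartheta^2+C\eps^2|\Delta|+C\eps^{2+2\alpha}.
\]
On the other hand, Taylor's formula at $\xi_*$ gives
\[
\Psi(\xi)-\Psi(\xi_*)\le\beta\Big(\Delta+\frac{\Delta^2-|\xi-\xi_*|^2}{2|\xi_*|}\Big)+C\eps|\xi-\xi_*|^2 .
\]
Choose $1+\vartheta=\beta(1+\Delta/(2|\xi_*|))$, which is allowed because $|\Delta|\le1+o(1)$. Then $|\vartheta|\le C(\eps+|\Delta|)$, and
\[
\frac{\beta}{2|\xi_*|}|\xi-\xi_*|^2\le C\eps|\xi-\xi_*|^2+C\tau_0\Delta^2+C\eps^2|\Delta|+C\eps^{2+2\alpha}.
\]
As $|\Delta|\le|\xi-\xi_*|$, we conclude that $|\xi-\xi_*|\le C\eps^{1+\alpha}$. The theorem follows from \eqref{eq:apriori} and \eqref{eq:star}.
\end{proof}

\subsection{The Limit of the Walk}

We return to the original units. The next two theorems hold almost surely for all sufficiently small $\eps$ and all
\begin{equation}\label{eq:N}
N\ge\eps^{-(8d+15)},
\end{equation}
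with deterministic constants. They thus cover both a joint limit and the limit $N\to\infty$ followed by $\eps\to0$.

\begin{theorem}\label{thm:walk}
For every vertex $x\in\Omega$,
\[
\big\|m_x-\uu_{B(T_\eps(x),\eps)}\big\|\le C\eps^{1+\alpha}.
\]
\end{theorem}

\begin{proof}
Put $\eta=N^{-1/(8d+15)}\le\eps$, $\rho=N/\vol M$ and $n_0=\rho\eps^d$. Partition $M$ into the Voronoi cells of a maximal $\eta^8$-separated set. Each cell has diameter at most $2\eta^8$, and its expected number of vertices is of order $\eta^{-15}$. By Chernoff's bound, a relative deviation larger than $\eta^7$ has probability at most $2e^{-c/\eta}$. By the Borel--Cantelli lemma, almost surely for large $N$,
\begin{equation}\label{eq:cells}
\#U=(1+O(\eps^7))\,\rho\vol U\qquad\text{for every union of cells }U .
\end{equation}

Let $\eps'=\eps+2\eps^8$. Call a union of cells a \emph{container} if it contains $x$ and has diameter at most $2\eps'$. Every hyperedge through $x$ lies in a container. Only $O(\eps^d\eta^{-8d})=O(\eps^{15}n_0)$ cells can occur, so there are at most $2^{C\eps^{15}n_0}$ containers.

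To bound $\deg x$ from below, take a set that attains $I_{\eps'}(x)$ to within $\eps^{d+7}$. Shrink it by the factor $1-10\eps^7$ in normal coordinates at $x$. The Hessian of $d_M(x,\cdot)^2/2$ is at least $\frac12$ near $x$, so distances are multiplied by at most $1-5\eps^7$. The cells meeting the new set therefore have a union of diameter less than $2\eps$. By \eqref{eq:cells},
\[
\deg x\ge2^n,\qquad n:=\rho I_{\eps'}(x)-C\eps^7n_0 .
\]

A container of volume less than $I_{\eps'}(x)-\eps^{d+6}$ has at most $n-\eps^6n_0/2$ vertices. All such containers together hold a fraction at most $2^{-\eps^6n_0/4}\le\eps^2$ of the hyperedges through $x$. Every other container has at most $(1+C\eps^7)n$ vertices. By Theorem~\ref{thm:iso} it differs from $B(T_{\eps'}(x),\eps')$ by volume $O(\eps^{d+1+\alpha})$. By \eqref{eq:taub} the same is true for $B(T_\eps(x),\eps)$. The cells meeting the boundary of this ball have total volume $O(\eps^{d+7})$, so by \eqref{eq:cells} the difference contains $O(\eps^{1+\alpha}n)$ vertices. Now apply Lemma~\ref{lem:count} with $\gamma=\eps^2$.
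\end{proof}

\begin{remark}[Gradient descent]
The steps of the walk $(X_j)$ have length less than $2\eps$, and by Theorem~\ref{thm:walk} their conditional mean is $-\eps\nn+o(\eps)$. Embed $M$ in a Euclidean space. Over $O(1/\eps)$ steps the martingale part of the walk has variance $O(\eps)$. Suppose that $X_0\to x_0$. By the inequalities of Doob and Gronwall, $X_{\lfloor t/\eps\rfloor}$ converges in probability to the solution of $\dot x=-\nabla S/|\nabla S|$ starting at $x_0$. The convergence is uniform on every interval $[0,t_0]$ on which this solution avoids the critical points of $S$.
\end{remark}

\subsection{The Limit of the Curvature}

Let $\Lambda(r)=|\B\cap(\B+re)|/\omega_d$ for $e\in\Sp$. Then $\Lambda'(r)=-\frac{\omega_{d-1}}{\omega_d}(1-r^2/4)^{(d-1)/2}$ on $[0,2]$. Put
\[
b_d=-\int_0^1r^d\Lambda'(r)\dd r>0,\qquad a_d=d\int_0^1r^{d-1}\Lambda(r)\dd r=\Lambda(1)+b_d .
\]
For surfaces, $a_2=1-\frac{3\sqrt3}{4\pi}$ and $b_2=\frac13-\frac{\sqrt3}{4\pi}$.

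\begin{theorem}\label{thm:curv}
Uniformly in $p\in\Omega$, the hyperedge $E_p=V_N\cap B(p,\eps)$ satisfies
\begin{align}
\kappa(E_p)&=a_d+b_d\,\eps\dv\nn(p)+O(\eps^{1+\alpha}),\label{eq:main}\\
\kappa^M(E_p)&=\frac\eps d\dv\nn(p)+O(\eps^{1+\alpha}).\label{eq:mainM}
\end{align}
Moreover, fix $r_0<2$. If $p\in\Omega$ and $y=\exp_p(\eps re)$ are vertices, with $|e|=1$ and $0<r\le r_0$, then
\begin{equation}\label{eq:edge}
\kappa(\{p,y\})=\Lambda(r)-\eps\,r\Lambda'(r)\,\langle\nabla_e\nn,e\rangle+O(\eps^{1+\alpha}).
\end{equation}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:walk} on a compact neighborhood of $\Omega$ and keep the cells from its proof. Use normal coordinates at $p$, scaled by $1/\eps$. On bounded sets, distances and volumes are Euclidean up to factors $1+O(\eps^2)$, and the cells have diameter $O(\eps^7)$. By \eqref{eq:taub}, $\tau(\lambda_\eps)$ varies by $O(\eps^{1+2\alpha})$ on such sets. Hence \eqref{eq:T} becomes
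\[
T_\eps(v)=T_\eps(0)+Lv+O(\eps^{1+2\alpha}),\qquad Lv=v-\eps\nabla_v\nn(p).
\]
For bounded $b\in\R^d$, choose a uniform point of $T_\eps(0)+b+\B$ and then a uniform vertex of its cell. Let $\pi_b$ be the law of this vertex. Theorem~\ref{thm:walk} and \eqref{eq:cells} give $\|m_v-\pi_{Lv}\|=O(\eps^{1+\alpha})$. Every cell is occupied, so bounded sets have bounded $d_H$-diameter. We may therefore replace each $m_v$ by $\pi_{Lv}$ at a transport cost of $O(\eps^{1+\alpha})$, both for $d_H$ and for the rescaled $d_M$.

\emph{Two vertices.} We claim that, if $r=|b-b'|<2$ is bounded away from $2$, then
\begin{equation}\label{eq:hop}
W_1^H(\pi_b,\pi_{b'})=1-\Lambda(r)+O(\eps^2).
\end{equation}
The lower bound holds because $W_1^H$ dominates total variation. For the upper bound we transport $\B$ to $\B'=\B+re$, leaving the intersection fixed and moving each other point by a distance bounded away from $2$. Passing to vertices, each such move costs at most one hyperedge.

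For $w\in e^\perp$ with $|w|<1$, let $l(w)=\sqrt{1-|w|^2}$, and put $w_0=\sqrt{1-r^2/4}$. If $|w|\ge w_0$, translate the chord of $\B$ over $w$ by $re$. If $|w|<w_0$, then over $w$ the sets $\B\setminus\B'$ and $\B'\setminus\B$ are segments of length $r$, starting at the unit vectors $w-l(w)e$ and $w+l(w)e$. Translate the first segment over $w$ onto the second segment over $w'$, where $w'$ is the positive multiple of $w$ with $|w|^{d-1}+|w'|^{d-1}=w_0^{d-1}$. This map preserves volume. By the parallelogram law its squared displacement is at most $4-|w+w'|^2\le4-w_0^2$. This proves \eqref{eq:hop}. Formula \eqref{eq:edge} follows, since $|Le|=1-\eps\langle\nabla_e\nn,e\rangle+O(\eps^2)$.

\emph{Proof of \eqref{eq:main}.} Let $X$ be uniform in $\B$. By \eqref{eq:cells}, the average over $E_p$ of a Lipschitz function equals its expectation at $X$ up to $O(\eps^2)$. Also $1/|E_p|=O(\eps^2)$. Taking $\nu=\pi_0$ and using \eqref{eq:hop}, we get
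\[
\kappa(E_p)\ge\Ex\Lambda(|LX|)-C\eps^{1+\alpha}.
\]
Conversely, let $\nu$ be arbitrary, and bound $W_1^H$ below by total variation. Spreading the mass of each vertex uniformly over its cell does not increase total variation. It turns $\pi_b$ into the uniform measure on $T_\eps(0)+b+\B$, up to $O(\eps^2)$. In the chart, it turns $\nu$ into a density $\psi(\cdot-T_\eps(0))/\omega_d$ with $\int\psi\le\omega_d$. Thus
\[
1-\frac1{|E_p|}\sum_{v\in E_p}W_1^H(m_v,\nu)\le\frac1{\omega_d}\int\min\{\psi(w),1\}\,\Pb(|w-LX|<1)\dd w+C\eps^{1+\alpha}.
\]
By the bathtub principle and Riesz's rearrangement inequality \cite{LL}, the integral does not decrease if $\min\{\psi,1\}$ is replaced by $1_\B$ and $L\B$ by the centered ball of the same volume. Therefore
\[
\kappa(E_p)\le\Ex\Lambda\big((\det L)^{1/d}|X|\big)+C\eps^{1+\alpha}.
\]
Both $(\det L)^{1/d}$ and the mean of $|Le|$ over $e\in\Sp$ equal $1-\frac\eps d\dv\nn(p)+O(\eps^2)$. So both bounds equal
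\[
\Ex\Lambda(|X|)-\frac\eps d\dv\nn(p)\;\Ex\big[|X|\Lambda'(|X|)\big]+O(\eps^{1+\alpha}),
\]
which is \eqref{eq:main}.

\emph{Proof of \eqref{eq:mainM}.} Mass of $\nu$ outside $B(p,6\eps)$ can be moved to $p$ without increasing the cost. So we may use Euclidean distances, and replace each $\pi_{Lv}$ by the uniform measure on its ball. The Euclidean Wasserstein distance is at least the distance between the means, with equality for translates (cf.\ \cite[Example 2.8]{CCE}). Hence the numerator in the definition of $\kappa^M$, divided by $\eps|E_p|$, equals $\min_b\Ex|LX-b|+O(\eps^{1+\alpha})$. By symmetry the minimum is attained at $b=0$. The denominator likewise gives $\Ex|X|+O(\eps^2)$. Finally, $\Ex|LX|/\Ex|X|=1-\frac\eps d\dv\nn(p)+O(\eps^2)$.
\end{proof}

\begin{example}\label{ex}
Let $M\subset\R^3$ be a spheroid, and let $p$ lie off the poles and the equator. The level sets of $S$ are the parallels. Let $k_g>0$ be the geodesic curvature of the parallel through $p$. On a prolate spheroid $S$ increases toward the poles, and on an oblate one it decreases. So
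\[
\kappa^M(E_p)=-\tfrac12k_g\,\eps+O(\eps^{3/2})\quad\text{(prolate)},\qquad
\kappa^M(E_p)=+\tfrac12k_g\,\eps+O(\eps^{3/2})\quad\text{(oblate)}.
\]
In the prolate case the coarse scalar curvature is negative although $S>0$ everywhere. Thus no lower bound of the form $c\,\eps^2S+O(\eps^3)$ holds for the hypergraph walk. The leading coefficients do not tend to zero as the spheroid approaches the round sphere, on which Theorem~\ref{thm:const} applies instead.
\end{example}

\section{Conclusion and Future Work}\label{sec:end}

On the $\eps$-neighborhood hypergraph, the walk of \cite{AGE} is governed by the largest cliques. It follows the normalized gradient of the scalar curvature downward, and its hypergraph curvature measures the mean curvature of the level sets. In constant curvature it follows the sampling noise.

Our results do not cover the critical points of a nonconstant $S$, nor metrics of constant scalar curvature other than space forms. We have not tried to optimize $\alpha$ or the exponent in \eqref{eq:N}, and the sample size at which the gradient overcomes the noise remains to be found. It would also be useful to understand hypergraphs whose hyperedges have at most $k$ vertices, and in particular how fast $k$ may grow before the drift found here takes over.

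\end{document}
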